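\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\Xcal}{\mathcal X}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\MF}{\operatorname{MF}}
\newcommand{\MFUnif}{\MF_{\mathrm{unif}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\BReg}{\operatorname{BReg}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Grid}[1]{\Hcal^{\mathrm{grid}}_{#1}}
\newcommand{\Chain}[1]{\Hcal^{\mathrm{chain}}_{#1}}

\title{The Price of Robustness in No-Regret Language Generation}
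\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Raman, and Tewari introduced realizable and agnostic no-regret generation
and optimized each criterion separately. We show that the two cannot be
optimized together, and we quantify the conflict. There is a class of
Littlestone dimension at most five that can be generated with two mistakes,
yet every anytime generator with $o(\log T)$ realizable mistakes has agnostic
regret $(1-o(1))T$ infinitely often. The threshold is sharp: $O(\log T)$
mistakes allow regret $O(\sqrt{T\log T})$. When the horizon is known, asking
for regret $\varepsilon T$ multiplies the mistake bound of a class of
Littlestone dimension $d$ by a polynomial in $1/\varepsilon$, whose
worst-case degree is $(1+o(1))2^d$. Without a dimension bound, a robust
generator can be forced to make as many realizable mistakes as the optimal
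agnostic regret, up to constants. Finally, we determine the cost of an
unknown horizon when only the best explanations of the demonstrations are
comparators, a variant left open in the same work. The optimal anytime
guarantee is a compositional square root of the fixed-horizon rate, so that
$T^\alpha$ becomes $T^{\sqrt\alpha}$. All upper bounds are deterministic, and
all lower bounds hold for randomized generators.
\end{abstract}

\tableofcontents

\section{Introduction}

In the model of Kleinberg and Mullainathan \cite{KM24}, a generator sees
positive examples of an unknown language and must produce examples of that
language that it has not seen. Kleinberg, Peale, and Reingold \cite{KPR26}
proposed counting its invalid outputs. Li, Raman, and Tewari \cite{LRT26}
developed this count into a minimax theory with two criteria. The
\emph{realizable} criterion counts mistakes against any language that
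contains all the demonstrations. The \emph{agnostic} criterion considers
every language in the class and subtracts the number of demonstrations that
the language rejects. They characterized both criteria and showed that any
unbounded nondecreasing bound on either one can be met without knowing the
horizon, at a loss of a factor of four. For a class of fixed finite
Littlestone dimension, they obtained $O(\log T)$ mistakes and
$O(\sqrt{T\log T})$ regret.

Each of these guarantees comes with its own generator. A user who does not
know whether the demonstrations are clean needs one generator for both. We
ask how many realizable mistakes such a \emph{robust} generator must make.

In online prediction, robustness costs no realizable mistakes. The learner
runs an algorithm with the optimal mistake bound $d$ and switches to a
no-regret algorithm after mistake number $d+1$. A generator cannot do this,
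because it never sees its mistakes. It can detect that the demonstrations
have stopped being realizable, but this signal comes too late. Even on a
realizable sequence, it may have linear regret against a second language
that rejects some of the demonstrations.

\paragraph{Motivating example 1.}
Take examples $z_1,\dots,z_{2n}$ and languages $g_1,\dots,g_{2n}$, where
$g_i$ rejects $z_i$ and accepts the other $z_j$. Group the indices into
pairs. For each pair, add infinitely many examples rejected by exactly its
two languages. A generator can answer each $z_i$ with its partner, and use a
pair's infinite set once both of its languages are ruled out. It makes at
most one mistake after the first round. However, while the adversary shows
one $z_i$ from each pair, every fresh example is rejected by some surviving
language. The generator therefore pays a constant in total, and the risk is
spread evenly over $n$ rounds.

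\paragraph{Motivating example 2.}
Now take several such structures on the same languages $g_i$, and call each
one a \emph{topic}. For each topic, add a language that accepts exactly the
examples of that topic. Add also an infinite \emph{fallback} set, accepted by
every $g_i$ and by no topic language. Once two topics have appeared, no topic
language is consistent, so a realizable generator can use the fallback set
forever. A robust generator cannot. Whenever one topic dominates the
demonstrations, it must answer within that topic and pay the constant of the
first example again.

To obtain a lower bound, these payments must add up against a single target.
Taking a product over the topics achieves this, but it raises the Littlestone
dimension with every topic. Our main construction instead uses lines of
different slopes in a grid. Two such lines share at most one point, which
makes the topics nearly independent and keeps the dimension constant.

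\subsection{Main contributions}

\begin{itemize}
\item \textbf{The price with an unknown horizon.}
The logarithmic mistake bound of \cite{LRT26} cannot be improved for a robust
generator, even on a class that needs only two mistakes.
\begin{theorem*}[Informal]
Some class of Littlestone dimension at most five can be generated with two
mistakes, while every anytime generator with regret at most $0.99T$ for large
$T$ makes $\Omega(\log T)$ realizable mistakes. For every class of finite
Littlestone dimension, one anytime generator has $O(\log T)$ mistakes and
$O(\sqrt{T\log T})$ regret.
\end{theorem*}

\item \textbf{The price with a known horizon.}
Here the price of regret $\varepsilon T$ does not grow with $T$. The
equivalence between known and unknown horizons, which holds for each
criterion alone, therefore fails for the two together.
\begin{theorem*}[Informal]
For mistake-bounded classes of Littlestone dimension at most $d$, the
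worst-case number of realizable mistakes needed for regret $\varepsilon T$
grows polynomially in $1/\varepsilon$, with degree between $2^d-O(d^4)$ and
$2^d+1$.
\end{theorem*}

\item \textbf{General classes and best explanations.}
Without a dimension bound, a constant mistake bound may be of no use to a
robust generator. This also gives the cost of an unknown horizon for the
best-explanation benchmark proposed in \cite[Section~1]{LRT26}.
\begin{theorem*}[Informal]
Let $r$ be an unbounded concave rate. Some class can be generated with two
mistakes or with regret $O(r(T))$, but sublinear regret forces
$\Omega(r(T))$ realizable mistakes. Against best explanations, fixed-horizon
regret $O(r(r(T)))$ always yields anytime regret $O(r(T))$, and in general
nothing better.
\end{theorem*}
\end{itemize}

\subsection{Related work}

\paragraph{Mistakes and regret in generation.}
The closest work is \cite{LRT26}. Its Theorem~4.4 gives a mistake-bounded
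class on which sublinear regret is impossible. Its Theorem~6.3 gives classes
of finite Littlestone dimension on which $o(\log T)$ mistakes are impossible.
Both are limits on a single criterion. In our classes each criterion is easy
alone. Our grid uses their idea of languages that each omit one core point,
and our chain class builds on their pair class. Kleinberg, Peale, and
Reingold \cite{KPR26} prove a different tradeoff, between the number of
mistakes and the time of the last one. They also give noisy mistake bounds,
using a weighted rule of Joshi et al.\ \cite{J25}.

\paragraph{Noisy demonstrations.}
Raman and Raman \cite{RR25} and Li and Zhang \cite{LZ26} study which classes
remain generatable under finite noise. H{\o}gsgaard and Pabbaraju \cite{HP26}
study a statistical agnostic model. Our question is what protection against
noise costs when there is no noise.

\paragraph{Simultaneous guarantees.}
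Guarantees that are attainable separately but not together are known in
online optimization \cite{A13}, contextual bandits \cite{MZ21}, and
statistical aggregation \cite{HRW26}. We are not aware of an earlier result of
this kind for realizable and agnostic generation.

\paragraph{Online prediction.}
Proposition~\ref{prop:both} combines the weighted rule of
\cite{J25,KPR26,LRT26} with the experts of \cite{BPS09}, the update of
\cite{CMS07}, and a mixture of learning rates as in \cite{KvE15}.
Theorem~\ref{thm:known-upper} uses the proper learner of Hanneke, Livni, and
Moran \cite{HLM21}. Online learners play a related role in the synthetic-data
game of \cite{BLM20}.

\section{Preliminaries}

\subsection{Language classes and the generation game}

We use the model of \cite{LRT26}. The example space $\Xcal$ is countable, and
$\Hcal\subseteq\{0,1\}^{\Xcal}$ is a nonempty class of languages. A language
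$h$ \emph{accepts} $x$ if $h(x)=1$ and \emph{rejects} it otherwise. Every
class in this paper has \emph{uniformly unbounded support} (UUS), meaning
that each language accepts infinitely many examples. We write
$[n]=\{1,\dots,n\}$, and $\log$ has base two.

In round $t$, the generator outputs $\widehat x_t$ as a function of
$x_{1:t-1}$, and then the demonstration $x_t$ is revealed. Both must be
\emph{fresh}, that is, outside $\{x_1,\dots,x_{t-1}\}$. A \emph{horizon-$T$}
generator plays $T$ rounds and may depend on $T$. An \emph{anytime} generator
plays forever. A randomized generator is a distribution over deterministic
ones. Generators may be randomized unless we say otherwise.

\subsection{Success criteria}

The regret against $h$ is
\[
 \Reg_T(G,h;x_{1:T})=\sum_{t=1}^T\bigl(h(x_t)-h(\widehat x_t)\bigr).
\]
If $h$ accepts all of $x_{1:T}$, we call $h$ \emph{consistent}, and this sum
is the number of mistakes. Define
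\[
 M_T(G)=\sup_{x_{1:T},\ h\text{ consistent}}\E\Reg_T(G,h;x_{1:T}),
 \qquad
 \Reg_T(G)=\sup_{x_{1:T},\ h\in\Hcal}\E\Reg_T(G,h;x_{1:T}).
\]
The sequence and the language are fixed before the generator's coins are
tossed, so our lower bounds need only an oblivious adversary. By
\cite[Theorems~3.1 and~3.2]{LRT26}, the mistake-forcing dimensions satisfy
\[
 \MF_T(\Hcal)=\min_G M_T(G),\qquad \MFUnif(\Hcal)=\min_G\sup_T M_T(G),
\]
where $G$ ranges over deterministic horizon-$T$ and anytime generators,
respectively. We call $\Hcal$ \emph{mistake-bounded} if
$\MFUnif(\Hcal)<\infty$.

We use two elementary observations. First, appending a demonstration accepted
by $h$ never decreases the regret against $h$. We call this \emph{padding}.
It shows that $M_t(G)$ and $\Reg_t(G)$ are nondecreasing in $t$. Second,
pairing each demonstration with the next output gives
\begin{equation}\label{eq:shift}
 \Reg_T(G,h;x_{1:T})\le 1+\sum_{t<T}\bigl(h(x_t)-h(\widehat x_{t+1})\bigr).
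\end{equation}

\subsection{Littlestone dimension and cited results}

An instance tree is a complete binary tree with an example at each internal
node. A language reaches a leaf by following its own labels from the root.
The \emph{Littlestone dimension} $\Ldim(\Hcal)$ is the largest depth of an
instance tree in which every leaf is reached, with $\Ldim(\varnothing)=-1$.
An example splits a class into an accepting side and a rejecting side. For
$d\ge0$, we have $\Ldim(\Hcal)\le d$ exactly when every example has a side of
dimension at most $d-1$.

Besides the Sauer--Shelah lemma, we use the following results. In (F1)--(F3),
assume $\Ldim(\Hcal)\le d$ with $d\ge1$.
\begin{itemize}
\item[(F1)] \cite{Lit88} Some deterministic online predictor makes at most
$d$ mistakes on every sequence labeled by a member of $\Hcal$.
\item[(F2)] (\cite{Bha21}; see also \cite[Lemma~D.1]{LRT26}.) The class
$\Hcal$ reaches at most $\sum_{i\le d}\binom ni$ leaves of any instance tree
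of depth $n$.
\item[(F3)] \cite[Main Result~III]{HLM21} For every $n$, there is an online
learner whose predictors $\bar h_i$ are averages of finitely many members of
$\Hcal$ and which satisfies, for all
$(z_1,y_1),\dots,(z_n,y_n)\in\Xcal\times\{0,1\}$ and all $h\in\Hcal$,
\[
 \sum_{i=1}^n|\bar h_i(z_i)-y_i|-\sum_{i=1}^n|h(z_i)-y_i|
 \le O\bigl(\sqrt{dn\log(2n)}\bigr).
\]
\item[(F4)] \cite{HW87} Let $\varepsilon\in(0,1/2]$. For a family of VC
dimension at most $v$ on a finite probability space, some set of
$O_v(\varepsilon^{-1}\log(1/\varepsilon))$ points meets every member of
measure greater than $\varepsilon$.
\item[(F5)] \cite{McD89} If $Y$ is a function of at most $k$ independent bits
and each bit changes $Y$ by at most one, then
$\Pr(Y\le\E Y-u)\le e^{-2u^2/k}$ for all $u>0$.
\end{itemize}

\section{Robust Generation with an Unknown Horizon}\label{sec:anytime}

\subsection{The grid classes}

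Fix an integer $s\ge1$. Topics are positive integers, and each example will
carry a \emph{label}, which is a set of at most $s$ topics. This section needs
only $s=1$. Larger values are used in Section~\ref{sec:known}.

\begin{definition}[Board]
A \emph{board} consists of distinct $s$-element sets
$\tau_1,\dots,\tau_\rho\subseteq\N$ and positive integers
$k_1,\dots,k_\rho,L$ such that every $2k_c$ divides $L$. Put $q=\rho L$. The
\emph{sites} of the board are the elements of
$A=\{0,\dots,L-1\}\times\mathbb Z_q$. For $c\in[\rho]$, the \emph{lines of
slope $c$} are the sets
\[
 \{(i,u+ci):0\le i<L\},\qquad u\in\mathbb Z_q.
\]
Each line of slope $c$ is cut into $k_c$ equal consecutive \emph{segments},
and each segment is cut into two equal consecutive \emph{halves}.
\end{definition}

The $n_c:=qk_c$ segments of slope $c$ partition $A$. Lines of different
slopes share at most one site, since $0<|(c-c')(i-i')|<q$ whenever $c\ne c'$
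and $i\ne i'$.

\begin{definition}[Grid class]
The class $\Grid s$ has the following examples, taken over all boards.
\begin{enumerate}
\item Each half of slope $c$ has one \emph{half example}, with label $\tau_c$.
It \emph{blocks} the sites of that half.
\item Each segment of slope $c$ has countably infinitely many \emph{segment
examples}, with label $\tau_c$. They block the sites of that segment.
\item Each $\sigma\subseteq\N$ with $|\sigma|<s$ has countably infinitely many
\emph{fallback examples}, with label $\sigma$. They belong to no board.
\end{enumerate}
For each site $a$ of each board, the \emph{site language} $g_a$ accepts the
fallback examples and those examples of its own board that do not block $a$.
For each $v\in\N$, the \emph{topic language} $f_v$ accepts the examples whose
label contains $v$.
\end{definition}

For $d\ge6$, put
\[
 s_d:=2^d-1-\sum_{i=0}^4\binom di .
\]

\begin{proposition}\label{prop:grid}
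Each class $\Grid s$ is countable and UUS, and $\MFUnif(\Grid s)\le2$.
Moreover, $\Ldim(\Grid1)\le5$ and $\Ldim(\Grid{s_d})\le d$ for every $d\ge6$.
\end{proposition}

\subsection{A logarithmic lower bound}

\begin{theorem}[The anytime price of robustness]\label{thm:anytime}
Let $\delta\in(0,1)$, and let $G$ be an anytime generator for $\Grid1$ with
$\Reg_T(G)\le(1-\delta)T$ for all sufficiently large $T$. Then
\[
 M_T(G)\ge\frac{\delta\log T}{100\log(10/\delta)}
 \qquad\text{for all sufficiently large }T.
\]
In particular, $M_T(G)=o(\log T)$ implies $\limsup_T\Reg_T(G)/T=1$.
\end{theorem}

The adversary presents one slope at a time, in stages of geometrically
increasing length. The current topic then accounts for most of the
demonstrations, so the generator must often answer within it. This costs a
constant number of expected mistakes per stage against a random site
language, and there are $\Omega(\log T)$ stages.

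\subsection{Sharpness}

Logarithmically many mistakes already suffice for the regret rate of
\cite[Theorem~6.2]{LRT26} at each fixed dimension.

\begin{proposition}\label{prop:both}
If $\Ldim(\Hcal)\le d$ with $d\ge1$, then one deterministic anytime generator
$G$ satisfies
\[
 M_T(G)=O\bigl(d\log(1+T)\bigr)
 \qquad\text{and}\qquad
 \Reg_T(G)=O\bigl(\sqrt{dT\log(1+T)}\bigr).
\]
\end{proposition}

Thus the best mistake rate of an anytime generator with sublinear regret on
$\Grid1$ is $\Theta(\log T)$. The proofs for this section are in
Appendix~\ref{app:anytime}.

\section{Robust Generation with a Known Horizon}\label{sec:known}

A generator that knows $T$ can ignore any stage much shorter than
$\varepsilon T$. We show that this removes the dependence on $T$ from the
price.

\subsection{An upper bound from finite Littlestone dimension}

\begin{theorem}\label{thm:known-upper}
For every $d\ge1$ there is a constant $C_d$ with the following property. Let
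$\Ldim(\Hcal)\le d$, let $\varepsilon\in(0,1/2]$, and put
\[
 \Lambda=C_d\,\varepsilon^{-(2^d+1)}\bigl(\log(1/\varepsilon)\bigr)^{2^d}.
\]
For every $T$, some deterministic horizon-$T$ generator $G$ satisfies
\[
 M_T(G)\le\Lambda\MF_T(\Hcal)
 \qquad\text{and}\qquad
 \Reg_T(G)\le\varepsilon T+\Lambda^2\bigl(\MF_T(\Hcal)+1\bigr).
\]
\end{theorem}

The generator works in a bounded number of phases. In each phase, an online
learner selects a small set of comparators. The generator sorts the
demonstrations according to which of these comparators accept them, and it
runs one copy of an optimal realizable generator for each pattern.

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:known-lower}
There is a universal constant $C$ with the following property. Let
$\nu\ge s\ge1$ be integers, let $\rho=\binom\nu s$, and let $T\ge2^{C\rho}$.
Every horizon-$T$ generator $G$ for $\Grid s$ with $\Reg_T(G)\le T/(4\nu)$
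satisfies $M_T(G)\ge\rho/32$.
\end{theorem}

Bounded mistakes and sublinear regret are therefore incompatible even when
$T$ is known. Taking $\nu$ as large as the theorem permits shows more. For
some $c_s>0$, fewer than $c_s\log T$ mistakes force regret
$\Omega_s(T/(\log T)^{1/s})$. By Proposition~\ref{prop:both}, a constant
factor more mistakes allow regret $O_s(\sqrt{T\log T})$.

To compare the two theorems, define
\[
 \pi_\Hcal(\varepsilon)=\limsup_{T\to\infty}\ \inf\bigl\{M_T(G):
 G\text{ has horizon }T,\ \Reg_T(G)\le\varepsilon T\bigr\}.
\]
Let $e_d$ be the infimum of all $e$ such that every mistake-bounded class of
Littlestone dimension at most $d$ has
$\pi_\Hcal(\varepsilon)=O(\varepsilon^{-e})$ as $\varepsilon\to0$.

\begin{corollary}\label{cor:exponent}
For $d\ge6$, we have $s_d\le e_d\le2^d+1$. In particular,
$e_d=(1+o(1))2^d$.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:known}.

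\section{Beyond Finite Littlestone Dimension}\label{sec:general}

A \emph{rate} is a nondecreasing unbounded function
$r:[1,\infty)\to[1,\infty)$ such that $r(1)=1$ and $r(t)/t$ is nonincreasing.
Every rate satisfies $r(t)\le t$ and $r(ct)\le c\,r(t)$ for $c\ge1$.

\subsection{The price can be the whole regret}

Every generator has $M_T(G)\le\Reg_T(G)$. For general classes, this trivial
bound can be the best one available to a robust generator.

\begin{theorem}\label{thm:general}
For every rate $r$, there is a countable UUS class $\Chain r$ such that:
\begin{enumerate}
\item $\MFUnif(\Chain r)\le2$;
\item some deterministic anytime generator has $\Reg_T(G)\le9r(T)$ for all
$T$;
\item for $T\ge33$, every horizon-$T$ generator has $M_T(G)\ge r(T)/132$ or
$\Reg_T(G)\ge T/264$.
\end{enumerate}
\end{theorem}

In particular, the dimension assumption in Theorem~\ref{thm:known-upper}
cannot be dropped.

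\subsection{Competing with the best explanation}

Li, Raman, and Tewari suggest restricting the comparators to the languages
that best explain the demonstrations, and they leave this variant open. We
count all tied languages, so that the variant contains realizable generation.

\begin{definition}[Best-explanation regret]
A language is a \emph{best explanation} of $x_{1:T}$ if no member of $\Hcal$
accepts more of these demonstrations. Let $\BReg_T(G)$ be the supremum of
$\E\Reg_T(G,h;x_{1:T})$ over all $x_{1:T}$ and all best explanations $h$. Let
$\beta_T(\Hcal)$ be the minimum of $\BReg_T(G)$ over deterministic
horizon-$T$ generators.
\end{definition}

We have $M_T(G)\le\BReg_T(G)\le\Reg_T(G)$. For both outer quantities, an
unknown horizon costs a factor of at most four on any rate
\cite[Theorems~3.3 and~4.2]{LRT26}. The middle quantity behaves differently.

\begin{theorem}[Compositional square root]\label{thm:best}
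Let $r$ be a rate.
\begin{enumerate}
\item If $\beta_T(\Hcal)\le C\,r(r(T))$ for all $T$, then some deterministic
anytime generator has $\BReg_T(G)\le(4C+1)\,r(T)$ for all $T$.
\item The class $\Chain r$ has $\beta_T(\Chain r)\le9\,r(r(T))$ for all $T$,
yet every anytime generator has $\BReg_T(G)\ge r(T)/536$ for infinitely many
$T$.
\end{enumerate}
\end{theorem}

A language that explains the early demonstrations poorly can become the best
explanation much later. A generator with a short known horizon may ignore it.
An anytime generator must either pay about $r(n)$ around time $n$ to protect
that language, or have regret about $n$ against it around time $r^{-1}(n)$.

\begin{corollary}\label{cor:best}
For $\alpha\in(0,1)$, the bound $\beta_T(\Hcal)=O(T^\alpha)$ yields anytime
best-explanation regret $O(T^{\sqrt\alpha})$, and this is optimal in general.
Moreover, sublinear anytime best-explanation regret is attainable if and only
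if $\beta_T(\Hcal)=o(T)$.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:general}.

\section{Conclusion and Future Work}

The optimal mistake bound and the optimal regret of a class do not describe
what a single generator can achieve. For mistake-bounded classes of finite
Littlestone dimension, the worst-case price of robustness is logarithmic in
$T$ when the horizon is unknown and polynomial in $1/\varepsilon$ when it is
known. For general classes, it can be as large as the optimal regret.

We leave three questions open. The first is the exact value of $e_d$, which
we locate within $O(d^4)$. The second is the smallest dimension at which
Theorem~\ref{thm:anytime} holds. The third is the cost of an unknown horizon
for best-explanation regret at finite Littlestone dimension, since the class
in Theorem~\ref{thm:best} has infinite dimension.

\section*{AI Disclosure}
The results and text of this paper were produced by Claude, an AI system.

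\appendix

\section{Proofs for Section~\ref{sec:anytime}}\label{app:anytime}

\subsection{Proof of Proposition~\ref{prop:grid}}

\begin{proof}
There are countably many boards, each with finitely many sites. Every site
language accepts the fallback examples. Every $f_v$ accepts the segment
examples of any slope whose label contains $v$. The class is therefore
countable and UUS.

\medskip\noindent\emph{Mistake bound.}
The first output is arbitrary. Afterwards, let $I$ be the intersection of the
labels of the demonstrations. The consistent topic languages are the $f_v$
with $v\in I$. If $|I|<s$, output a fresh fallback example with label $I$.
Every consistent language accepts it.

If $|I|=s$, all demonstrations are board examples with label $I$. Let $S$ be
the segment to which the last demonstration belongs. If that demonstration is
a half example and the other half example of $S$ is fresh, output the latter.
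Otherwise, output a fresh segment example of $S$. These outputs have label
$I$, so every consistent topic language accepts them.

Suppose that the target is $g_a$. While $|I|=s$, all demonstrations lie on the
board of $a$. They have a single slope, since distinct slopes have distinct
labels. A segment example is output only when all its sites are blocked by
demonstrations, so it does not block $a$. A half example is output only
immediately after its partner is demonstrated, and hence at most once. Only
one half of the given slope contains $a$. Including the first round, there
are at most two mistakes.

\medskip\noindent\emph{Littlestone dimension.}
Identify sites with their languages. At each step below, we consider only
examples that are nonconstant on the set in question.
\begin{itemize}
\item On a half, such an example has a different slope and blocks one site. So
a half has dimension at most $1$.
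\item On a segment, such an example blocks one site or one half. So a segment
has dimension at most $2$.
\item On a board, such an example blocks a half or a segment. So a board has
dimension at most $3$.
\item On the set of all site languages, such an example is accepted within one
board only. So this set has dimension at most $4$.
\end{itemize}
In $\Grid s$, each example is accepted by at most $s$ topic languages. By
(F2), its accepting side reaches at most $s+\sum_{i\le4}\binom di$ leaves of a
tree of depth $d$. For $s=s_d$ this is less than $2^d$. That side then has
dimension at most $d-1$, and so $\Ldim(\Grid{s_d})\le d$.

For $s=1$, a fallback example is accepted by site languages only. The
accepting side of a board example reaches at most
$1+\sum_{i\le3}\binom5i=27$ leaves of a tree of depth five. In both cases the
accepting side has dimension at most four, so $\Ldim(\Grid1)\le5$.
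\end{proof}

\subsection{Random play on a board}

Fix a board. Put $N_c=n_1+\dots+n_c$, with $N_0=0$, and $N=N_\rho$. The
\emph{random play} goes through the segments in a fixed order of
nondecreasing slope. For each segment, it reveals one of the two half
examples, chosen by an independent fair coin. \emph{Stage $c$} consists of the
rounds $N_{c-1}<t\le N_c$. Define
\[
 \cost(z)=\begin{cases}
 1/n_c&\text{if $z$ is on this board and has slope $c$},\\
 1&\text{if $z$ is on another board},\\
 0&\text{if $z$ is a fallback example}.
 \end{cases}
\]

\begin{lemma}\label{lem:risk}
Suppose that every half of the board has at least $m$ sites, and put
\[
 p=2\rho N\exp\Bigl(-\frac{m}{2\rho4^\rho}\Bigr).
\]
There is an event $\mathcal E$ of the random play, with
$\Pr(\mathcal E)\ge1-p$, such that every generator satisfies
\[
 M_N(G)\ge\frac18\,\E\Bigl[\one_{\mathcal E}\sum_{t=1}^N\cost(\widehat x_t)\Bigr].
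\]
\end{lemma}

\paragraph{Proof idea.}
We plant a uniformly random target site by a change of measure. A segment of
another slope meets a half in at most one site, so the weight of every
unrevealed half stays close to its initial value. Hence no fresh board example
ever becomes safe.

\begin{proof}
For each site $a$, put $w_0(a)=1$. In round $t$, multiply this weight by $0$
if $a$ is in the revealed half, by $2$ if $a$ is in the other half of the same
segment, and by $1$ otherwise. Call the result $w_t(a)$. The factors are
independent and have mean one. Thus $w_N(a)$ is the density of a probability
distribution on plays, and $g_a$ is consistent with every play in its support.
The output $\widehat x_t$ depends only on the generator's coins and the first
$t-1$ rounds, so
\[
 M_N(G)\ge\E\Bigl[w_N(a)\sum_{t=1}^N\bigl(1-g_a(\widehat x_t)\bigr)\Bigr]
 =\sum_{t=1}^N\E\bigl[w_{t-1}(a)\bigl(1-g_a(\widehat x_t)\bigr)\bigr].
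\]
Write $W_t(S)=|A|^{-1}\sum_{a\in S}w_t(a)$. Averaging over $a\in A$ gives
\begin{equation}\label{eq:planted}
 M_N(G)\ge\E\sum_{t=1}^N W_{t-1}\bigl(\{a:g_a(\widehat x_t)=0\}\bigr).
\end{equation}

Let $S$ be a half of slope $c$, and let $j\in[\rho]$. Let $Y(S,j)$ count the
sites of $S$ that, at the end of the play, lie in no revealed half with slope
in $[j]\setminus\{c\}$. Then $\E Y(S,j)\ge2^{-j}|S|$. This count depends on at
most $\rho|S|$ coins. Each coin changes it by at most one, because a segment
of another slope meets $S$ in at most one site. By (F5),
\[
 \Pr\bigl(Y(S,j)<2^{-j-1}|S|\bigr)\le\exp\Bigl(-\frac{|S|}{2\rho4^j}\Bigr).
\]
Let $\mathcal E$ be the event that $Y(S,j)\ge2^{-j-1}|S|$ for all $2\rho N$
pairs $(S,j)$. Then $\Pr(\mathcal E)\ge1-p$.

Assume $\mathcal E$. Let $t$ be in stage $j$, and let $S$ be a half of slope
$c$ that has not been revealed by round $t$. A site counted by $Y(S,j)$ lies
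in no half revealed so far. Its weight has doubled in each of the first $j-1$
stages. Hence
\begin{equation}\label{eq:half}
 W_t(S)\ge\frac{2^{j-1}\,2^{-j-1}|S|}{|A|}=\frac1{8n_c}.
\end{equation}
This also holds for $t=0$, since $W_0(S)=1/(2n_c)$.

A fresh example of slope $c$ on this board blocks an unrevealed half of slope
$c$. For a half example this is freshness, and for a segment example it holds
because only one half of each segment is ever revealed. An example on another
board is rejected by all sites of $A$, including those in at least $n_1$
disjoint unrevealed halves of slope $1$. On $\mathcal E$, inequality
\eqref{eq:half} therefore shows that each term of \eqref{eq:planted} is at
least $\cost(\widehat x_t)/8$. Outside $\mathcal E$, the terms are
nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anytime}}

\begin{proof}
Put $K=\lceil8/\delta\rceil+1$, so that $9\le K\le10/\delta$. Given a large
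$T$, put $\rho=\lfloor\log T/(4\log K)\rfloor$. Consider the board with
\[
 \tau_c=\{c\},\qquad k_c=K^c,\qquad L=2K^{2\rho}.
\]
Every half has at least $m=K^\rho$ sites, and
\[
 N_{c-1}\le\frac{n_c}{K-1}\le\frac{\delta n_c}8,
 \qquad
 N\le2n_\rho=4\rho K^{3\rho}\le K^{4\rho}\le T.
\]
As $T\to\infty$, we have $N_1\to\infty$ and
$p\le2\rho K^{4\rho}\exp(-(9/4)^\rho/(2\rho))\to0$. We may thus assume that
$p\le\delta/4$ and that the regret hypothesis holds at each time $N_c$.

Run the random play, and let $R_c$ count the outputs in stage $c$ that have
label $\{c\}$. Through round $N_c$, the language $f_c$ accepts $n_c$
demonstrations and at most $N_{c-1}+R_c$ outputs. Therefore
\[
 n_c-N_{c-1}-\E R_c\le(1-\delta)(n_c+N_{c-1}),
\]
which gives $\E R_c\ge\delta n_c-2N_{c-1}\ge3\delta n_c/4$. Since
$R_c\le n_c$, it follows that $\E[\one_{\mathcal E}R_c]\ge\delta n_c/2$.

Every example with label $\{c\}$ has cost at least $1/n_c$. Padding and
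Lemma~\ref{lem:risk} now give
\[
 M_T(G)\ge M_N(G)\ge\frac18\sum_{c=1}^\rho\frac{\E[\one_{\mathcal E}R_c]}{n_c}
 \ge\frac{\delta\rho}{16}.
\]
For large $T$, this is at least $\delta\log T/(100\log(10/\delta))$. The last
assertion follows because $\Reg_T(G)\le T$ and $\delta$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:both}}

\begin{proof}
Divide time into epochs, where epoch $j\ge0$ has $N=2^{2^j}$ rounds. We
describe one epoch and number its rounds from one. Freshness always refers to
the whole history.

A \emph{schedule} $e$ selects at most $d$ rounds and, in each of them, either
the output or the demonstration. There are at most $(2N+1)^d$ schedules. Each
schedule runs a new copy of the predictor in (F1), extended arbitrarily to
unrealizable inputs. Let $p_{e,t}:\Xcal\to\{0,1\}$ be its prediction function
at the start of round $t$. After a selected round, the copy is given the
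selected example, with the label opposite to its prediction. It receives no
other input.

For every play and every $h\in\Hcal$, some schedule agrees with $h$ on both
$\widehat x_t$ and $x_t$ in all but at most $d$ rounds. Indeed, whenever the
current function disagrees with $h$ on one of the two examples, select such an
example. Each selection is a mistake on a sequence labeled by $h$, so there
are at most $d$ selections.

Put $u_{e,t}=p_{e,t}(x_t)-p_{e,t}(\widehat x_t)$. For
$\eta\in\{1/2,1/4,\dots,1/N\}$, let
$w_t(e,\eta)=\prod_{i\le t}(1+\eta u_{e,i})$. In round $t$, output a fresh $z$
that maximizes
\[
 \sum_{e,\eta}\eta\,w_{t-1}(e,\eta)\,p_{e,t}(z).
\]
The maximum exists because the sum takes finitely many values. Since $x_t$ is
also fresh, the total weight never increases. The natural logarithm of its
initial value is at most $\lambda:=\ln((2N+1)^d\log N)$, and
$d\le\lambda=O(d2^j)$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
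\[
 \sum_{i\le t}u_{e,i}\le\frac\lambda\eta+\eta\sum_{i\le t}u_{e,i}^2
 \qquad\text{for all }e,\ \eta,\text{ and }t\le N.
\]

Let $R$ be the regret against $h$ over the first $t$ rounds of the epoch, and
let $e$ be the schedule found above. Then $R\le\sum_{i\le t}u_{e,i}+2d$. If
$h$ is consistent, then $\sum_{i\le t}u_{e,i}^2\le R+d$, and $\eta=1/2$ gives
$R\le4\lambda+5d$. For general $h$ we have $R=O(\sqrt{\lambda t})$. This
follows from $R\le t$ when $t\le4\lambda$, and otherwise from a choice of
$\eta$ within a factor of two of $\sqrt{\lambda/t}$.

If round $T$ lies in epoch $J$, then $2^J\le2\log(1+T)$. Summing the bounds
$O(d2^j)$ and $O(\sqrt{d2^jT})$ over $j\le J$ proves both claims.
\end{proof}

\section{Proofs for Section~\ref{sec:known}}\label{app:known}

\subsection{Proof of Theorem~\ref{thm:known-upper}}

For a finite set $J\subseteq\Hcal$, the \emph{type} of $x$ is
$J(x)=\{h\in J:h(x)=1\}$. We count types by a variant of Assouad's argument
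for the dual VC dimension \cite{Ass83}.

\begin{lemma}\label{lem:types}
If $\Ldim(\Hcal)\le d$ and $|J|=k$, there are at most $2(k+1)^{2^d-1}$ types.
\end{lemma}

\begin{proof}
For each $x$, choose $S_x\in\{J(x),J\setminus J(x)\}$ with
$\Ldim(S_x)\le d-1$. Suppose that the sets $S_x$ shatter a set $Q\subseteq J$
of size $2^d$. Then $Q\subseteq S_x$ for some $x$, so $\Ldim(Q)\le d-1$. On
the other hand, every partition of $Q$ into two parts is induced by an
example. Halving repeatedly gives $\Ldim(Q)\ge d$, a contradiction. By the
Sauer--Shelah lemma, there are at most $(k+1)^{2^d-1}$ sets $S_x$. Each
accounts for at most two types.
\end{proof}

\paragraph{Proof idea.}
The demonstrations accepted by all members of a type form a realizable
sequence for each of those members. A realizable generator run on them
therefore almost always produces an output that all these members accept. If
$J$ is a net for a mixture of languages, this gives small regret against the
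mixture. An online learner extends the guarantee from mixtures to all of
$\Hcal$.

\begin{proof}[Proof of Theorem~\ref{thm:known-upper}]
Let $b=\MF_T(\Hcal)$, and let $G_0$ be a deterministic generator attaining it.
Padding gives the following property.
\begin{itemize}
\item[($*$)] If $h\in\Hcal$ accepts a sequence of fewer than $T$ distinct
examples, then there are at most $b$ prefixes of that sequence on which $h$
rejects the output of $G_0$.
\end{itemize}

Choose $n=O_d(\varepsilon^{-2}\log(1/\varepsilon))$ so that the bound in (F3)
is at most $\varepsilon n/4$. If $T\le n$, the generator $G_0$ proves the
theorem once $\Lambda\ge n$. Otherwise put $\ell=\lfloor(T-1)/n\rfloor$, and
divide the indices $t\le n\ell$ into $n$ consecutive phases of length $\ell$.
For $t=0$ and for the fewer than $n$ indices with $n\ell<t<T$, set
$\widehat x_{t+1}=G_0(x_{1:t})$.

\medskip\noindent\emph{The mixtures.}
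Let $D_i$ be the uniform distribution on the list of $2\ell$ labeled examples
$(x_t,1)$ and $(\widehat x_{t+1},0)$, with $t$ in phase $i$. Let $\mu_i$ be
the expected predictor of the learner in (F3) after independent draws from
$D_1,\dots,D_{i-1}$. It is a finite convex combination of members of $\Hcal$,
and it is determined by the earlier phases. We also regard $\mu_i$ as a
distribution on $\Hcal$.

For a fixed demonstration sequence, all the $D_i$ are fixed. For every
$f:\Xcal\to[0,1]$,
\[
 \E_{(z,y)\sim D_i}|f(z)-y|
 =\frac12-\frac1{2\ell}\sum_{t\text{ in phase }i}
 \bigl(f(x_t)-f(\widehat x_{t+1})\bigr).
\]
This expression is affine in $f$. Taking expectations in (F3) over independent
draws from $D_1,\dots,D_n$ therefore gives, for every $h\in\Hcal$,
\begin{equation}\label{eq:mixture}
 \sum_{t\le n\ell}\bigl(h(x_t)-h(\widehat x_{t+1})\bigr)
 \le\sum_{i=1}^n\ \sum_{t\text{ in phase }i}
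 \bigl(\mu_i(x_t)-\mu_i(\widehat x_{t+1})\bigr)+\frac{\varepsilon T}2.
\end{equation}

\medskip\noindent\emph{The nets.}
By Lemma~\ref{lem:types}, the sets $\{h:h(x)=1,\ h(z)=0\}$, for
$x,z\in\Xcal$, have at most $4(k+1)^{2(2^d-1)}$ traces on any $k$ languages.
Their VC dimension is thus bounded in terms of $d$. By (F4), there is a set
$J_i\subseteq\Hcal$ of size at most
$k_0=O_d(\varepsilon^{-1}\log(1/\varepsilon))$ such that
\begin{equation}\label{eq:net}
 J_i(x)\subseteq J_i(z)\quad\Longrightarrow\quad
 \mu_i(x)-\mu_i(z)\le\varepsilon/2.
\end{equation}
It has at most $P:=2(k_0+1)^{2^d-1}$ types.

\medskip\noindent\emph{The outputs.}
For $t$ in phase $i$, put $U=J_i(x_t)$. Apply $G_0$ to the subsequence of
$x_{1:t}$ accepted by all members of $U$, and call the result the
\emph{candidate}. If all members of $U$ accept the candidate, output it as
$\widehat x_{t+1}$. It is then fresh, since every demonstration accepted by
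all of $U$ was given to $G_0$. Otherwise, discard the candidate and output
$G_0(x_{1:t})$.

\medskip\noindent\emph{The bounds.}
Fix a phase and a type $U$. The corresponding candidates are outputs of $G_0$
on distinct prefixes of one subsequence of $x_{1:T-1}$. A consistent target
accepts this subsequence, so by ($*$) it rejects at most $b$ of these
candidates. It also rejects at most $b$ outputs of the form $G_0(x_{1:t})$ in
the whole game. Hence $M_T(G)\le(nP+1)b$.

On an arbitrary sequence, every member of $U$ still accepts this subsequence.
By ($*$), at most $k_0b$ candidates are discarded for each phase and type. At
every other index $t\le n\ell$, implication \eqref{eq:net} applies to $x_t$
and $\widehat x_{t+1}$. Together with \eqref{eq:shift} and
\eqref{eq:mixture}, this gives
\[
 \Reg_T(G)\le\varepsilon T+nPk_0b+n+1.
\]
Finally, $nP=O_d(\varepsilon^{-(2^d+1)}(\log(1/\varepsilon))^{2^d})$. For a
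suitable $C_d$ we have $\Lambda\ge nP+1$ and $\Lambda\ge k_0$, and both claims
follow.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:known-lower} and
Corollary~\ref{cor:exponent}}

\begin{proof}[Proof of Theorem~\ref{thm:known-lower}]
Put $m=\lfloor T/(2\rho^2)\rfloor$. Take the board whose labels are all the
$s$-element subsets of $[\nu]$, with $k_c=1$ and $L=2m$. Every half has $m$
sites, every $n_c$ equals $q=2\rho m$, and $T/2\le N=\rho q\le T$. With
$y=m/(2\rho4^\rho)$, the failure probability in Lemma~\ref{lem:risk} is
\[
 p=8\rho^44^\rho\,ye^{-y}\le16\rho^44^\rho/y.
\]
This is at most $1/4$ when $T\ge2^{C\rho}$ and $C$ is large enough.

Run the random play, and let $F$ count the fallback outputs. Among
$f_1,\dots,f_\nu$, exactly $s$ accept each demonstration. At most $s$ accept
any output, and at most $s-1$ accept a fallback output. The regrets against
these $\nu$ languages therefore sum to at least $F$. By padding,
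\[
 \E F\le\nu\Reg_N(G)\le\nu\Reg_T(G)\le T/4\le N/2.
\]
It follows that $\E[\one_{\mathcal E}(N-F)]\ge N/4$. Every output other than a
fallback example has cost at least $1/q$. By Lemma~\ref{lem:risk},
$M_T(G)\ge M_N(G)\ge N/(32q)=\rho/32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
For a mistake-bounded class, apply Theorem~\ref{thm:known-upper} with
$\varepsilon/2$. The additive term in the regret is bounded in $T$, so it is
eventually at most $\varepsilon T/2$. This gives $e_d\le2^d+1$. For the lower
bound, apply Theorem~\ref{thm:known-lower} with $s=s_d$ and
$\nu=\lfloor1/(4\varepsilon)\rfloor$. It gives
$\pi_\Hcal(\varepsilon)=\Omega_d(\varepsilon^{-s_d})$ for
$\Hcal=\Grid{s_d}$, and this class qualifies by Proposition~\ref{prop:grid}.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{The chain class}

We start from the pair class of \cite[Theorem~4.4]{LRT26}. We keep finitely
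many of its indices, which makes the regret small, and we replace each base
point by a chain of unknown length. We then add keys and decoys, which control
when a language can become a best explanation.

Fix a rate $r$. For $n\in\N$, put
\[
 \rho_n=4\lceil r(n)\rceil,\qquad m_n=\lceil n/r(n)\rceil,\qquad
 Q_n=\min\{Q\in\N:r(Q)\ge n\}.
\]
Then $4r(n)\le\rho_n\le8r(n)$ and $4n\le\rho_nm_n\le16n$. The class $\Chain r$
is the union of components $n=1,2,\dots$ on disjoint sets of examples. Each
language rejects everything outside its own component. Writing $\rho=\rho_n$
and $m=m_n$, component $n$ is as follows.

Let $\Theta$ be the set of vectors $\theta\in(\{0\}\cup\{m,\dots,2m\})^\rho$
with at least two nonzero entries. The examples are:
\begin{itemize}
\item the \emph{chain points} $z_{c,1},\dots,z_{c,2m}$ of each chain
$c\in[\rho]$;
\item countably infinitely many \emph{pair examples} for each pair
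$\{c,c'\}\subseteq[\rho]$;
\item countably infinitely many \emph{keys} for each $\theta\in\Theta$.
\end{itemize}
The \emph{threshold language} $h_\theta$ accepts $z_{c,j}$ for $j\le\theta_c$,
the examples of each pair $\{c,c'\}$ with $\theta_c,\theta_{c'}>0$, and the
keys of $\theta$. For each set of at most $Q_n$ keys, there is a \emph{decoy}
language that accepts those keys, all chain points, and all pair examples. The
class is countable and UUS.

We use two rules for choosing $\widehat x_{t+1}$ in the component of $x_t$.

\medskip\noindent\emph{Robust rule.}
If $x_t$ is a pair example, output a fresh example of the same pair. If $x_t$
is a key of $\theta$, output a fresh pair example accepted by $h_\theta$. If
$x_t$ is a chain point, output the first fresh point of its chain, or any
fresh pair example if the chain is exhausted.

\medskip\noindent\emph{Realizable rule.}
Let $V$ be the set of threshold languages that accept all demonstrations seen
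so far in this component. If the examples of some pair are accepted by every
member of $V$, output a fresh one. Otherwise, follow the robust rule.

\medskip
Call an index $t<T$ a \emph{loss} for $h$ if $h(x_t)=1$ and
$h(\widehat x_{t+1})=0$. By \eqref{eq:shift}, the regret against $h$ exceeds
its number of losses by at most one.

\begin{lemma}\label{lem:rules}
Let $h$ belong to component $n$. If $h$ is a decoy, it has no losses under
either rule. If $h$ is a threshold language, it has at most
$\min\{\rho_n,T/m_n\}$ losses under the robust rule. If, in addition, it
accepts all demonstrations in its component, it has at most one loss under the
realizable rule.
\end{lemma}

\begin{proof}
Both rules output only chain points and pair examples, which decoys accept.
Under the robust rule, a loss for $h_\theta$ requires $x_t$ to be the last of
$z_{c,1},\dots,z_{c,\theta_c}$ to be demonstrated, for some $c$ with
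$\theta_c\ge m_n$. This happens at most once per chain, and only after at
least $m_n$ demonstrations from that chain. The realizable rule finds a
suitable pair as soon as a key, a pair example, or points from two chains have
appeared. It therefore follows the robust rule only while all demonstrations
in the component lie on one chain.
\end{proof}

\begin{lemma}\label{lem:conflict}
Let $G$ be a generator that plays at least $33n$ rounds. Then either
\begin{enumerate}
\item[(a)] $M_{33n}(G)\ge r(n)/2$, or
\item[(b)] there are a threshold language $h$ and a sequence $x_{1:N}$ of
$N\le32n$ chain points, all in component $n$, such that
$\E\Reg_N(G,h;x_{1:N})\ge n/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho_n$ and $m=m_n$. Mark each $z_{c,j}$ with $j>m$ independently
with probability $1/(2m)$. Let $\theta_c$ be the number of points before the
first mark of chain $c$, or $2m$ if there is no mark. Reveal all $z_{c,j}$
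with $j\le m$ in a fixed order. Then, for $c=1,\dots,\rho$, reveal
$z_{c,m+1},\dots,z_{c,\theta_c}$. The length $N=\sum_c\theta_c$ is at most
$2\rho m\le32n$, and
\[
 \E[N-\rho m]=\rho\sum_{j=1}^m\Bigl(1-\frac1{2m}\Bigr)^j\ge\frac{\rho m}2.
\]
Let $F$ count the rounds $t\le N$ whose output is not a chain point of
component $n$.

Suppose first that $\E F\le\rho m/4$. Fix $t>\rho m$, and condition on
$N\ge t-1$, on $x_{1:t-1}$, and on the generator's coins. If $t-1=\rho m$,
this reveals nothing about the marks. Otherwise $x_{t-1}=z_{c,j}$ with $j>m$,
and the conditioning concerns only the marks of the chains before $c$ and of
the first $j$ points of chain $c$. A fresh point in a chain before $c$ is
certainly rejected by $h_\theta$. Any other fresh chain point is marked with
conditional probability $1/(2m)$, and marked points are rejected. So the
expected number of mistakes against $h_\theta$ in rounds $t\le N+1$ is at
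least
\[
 \frac{\E[N-\rho m-F]}{2m}\ge\frac\rho8\ge\frac{r(n)}2.
\]
Padding to length $33n$ proves (a).

Suppose instead that $\E F>\rho m/4$. Obtain $\theta'$ from $\theta$ by
setting an independent, uniformly random set of $\rho/2$ entries to zero.
Since $\rho\ge4$, we have $\theta'\in\Theta$. Condition on $\theta$ and the
generator's coins. The language $h_{\theta'}$ accepts each of
$x_1,\dots,x_N$ with probability $1/2$, and it accepts any chain point with
probability at most $1/2$. It accepts a given pair example with probability at
most $1/4$, and a given key with probability at most
$1/\binom{\rho}{\rho/2}\le1/4$. It accepts nothing outside the component.
Therefore $\E\Reg_N(G,h_{\theta'};x_{1:N})\ge\E F/4\ge n/4$. Some fixed
$\theta$ and $\theta'$ attain this bound, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Using the realizable rule in every component proves the first claim, by
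Lemma~\ref{lem:rules}.

For the second claim, use the robust rule in every component. If $n\le T$,
then $\rho_n\le8r(T)$. If $n>T$, then $T/m_n\le Tr(n)/n\le r(T)$. The regret
is thus at most $1+8r(T)\le9r(T)$.

For the third claim, apply Lemma~\ref{lem:conflict} with
$n=\lfloor T/33\rfloor\ge T/66$, and pad to length $T$. Either
$M_T(G)\ge r(n)/2\ge r(T)/132$, or $\Reg_T(G)\ge n/4\ge T/264$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:best} and Corollary~\ref{cor:best}}

\paragraph{Proof idea.}
For the upper bound, we restart in epochs and use the virtual rounds from the
proof of \cite[Theorem~4.2]{LRT26}. The new difficulty is that a best
explanation at time $T$ need not be best on an epoch. It becomes best after at
most $T$ rounds of suitable padding. We therefore give each epoch a generator
whose horizon is much longer than the epoch. By the time that horizon has
passed, the whole epoch is short enough to write off.

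\begin{proof}[Proof of Theorem~\ref{thm:best}]
\emph{Part 1.}
Put $t_{-1}=0$. For $j\ge0$, put
\[
 t_j=\max\{t\in\N:r(t)\le2^j\},\qquad
 N_j=\max\{N\in\N:r(N)\le t_j\}.
\]
Then $N_j\ge t_j$ and $\beta_{N_j}(\Hcal)\le Cr(t_j)\le C2^j$. Let $G_j$ be a
deterministic generator attaining $\beta_{N_j}(\Hcal)$.

Epoch $j$ consists of the rounds $t_{j-1}<t\le t_j$, and it runs a new copy of
$G_j$. Whenever the copy proposes a demonstration from an earlier epoch, give
that example back to it as a virtual demonstration and query it again. Such a
virtual round has zero regret against every language. Once the copy proposes a
fresh example, output it, and give the copy the real demonstration that
follows. The copy's history always consists of distinct real demonstrations.
Its length is therefore less than $t_j\le N_j$ at every query, and the
simulation is well defined.

Let round $T$ lie in epoch $J$, and let $h$ be a best explanation of
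$x_{1:T}$. If $N_j<T$, then $t_j<r(T)$. All such epochs together contribute at
most $r(T)$ to the regret.

Now let $j\le J$ satisfy $N_j\ge T$. Take the copy's history at the end of the
epoch, or at round $T$ if $j=J$. Append all remaining members of
$\{x_1,\dots,x_T\}$ that $h$ accepts. The length is still at most $T$. Then
append new examples accepted by $h$ until the length is $N_j$.

As a set, this sequence is obtained from $\{x_1,\dots,x_T\}$ by deleting
examples that $h$ rejects and adding examples that $h$ accepts. Neither
operation lets another language gain on $h$, so $h$ is a best explanation of
the extended sequence. The regret of $G_j$ on it is thus at most $C2^j$. The
appended rounds have nonnegative regret and the virtual rounds have zero
regret. So the real rounds of the epoch contribute at most $C2^j$.

Since $r(T)>2^{J-1}$, the total regret is at most
$r(T)+C2^{J+1}\le(4C+1)r(T)$.

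\medskip\noindent\emph{Part 2, known horizon.}
Given $T$, use the realizable rule in components with $Q_n\ge T$ and the
robust rule in the others. Let $h$ be a best explanation, and let $n$ be its
component. If $Q_n\ge T$, some decoy accepts all the demonstrations in this
component, and so $h$ must do the same. By Lemma~\ref{lem:rules}, its regret
is at most two. If $Q_n<T$, then $n\le r(T)$, and the regret is at most
$1+\rho_n\le9r(r(T))$.

\medskip\noindent\emph{Part 2, unknown horizon.}
Fix an anytime generator and an integer $n$, and apply
Lemma~\ref{lem:conflict}. In case (a),
\[
 \BReg_{33n}(G)\ge M_{33n}(G)\ge r(n)/2\ge r(33n)/66.
\]
In case (b), extend $x_{1:N}$ by keys of $h$ to length $T=Q_n+66n$. Then $h$
accepts more than $Q_n+N$ demonstrations, and every other language accepts at
most $Q_n+N$. So $h$ is the best explanation, and padding gives
$\BReg_T(G)\ge n/4$.

We have $Q_n\ge n$, since $r(t)\le t$. We also have $r(Q_n)\le2n$. This is
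clear when $Q_n=1$, and otherwise $r(Q_n)\le2r(Q_n-1)<2n$. Hence
$r(T)\le r(67Q_n)\le134n$, and $\BReg_T(G)\ge r(T)/536$.

In both cases the claimed inequality holds at some time at least $n$. Since
$n$ is arbitrary, it holds infinitely often.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
The first claim is Theorem~\ref{thm:best} with $r(t)=t^{\sqrt\alpha}$.

In the second claim, attainability refers to deterministic generators, as does
$\beta_T$. Necessity follows by restricting an anytime generator to $T$
rounds. For sufficiency, suppose that $\beta_T(\Hcal)=o(T)$, and put
\[
 b(t)=\max\Bigl\{\sqrt t,\ \sup_{N\in\N}\beta_N(\Hcal)\min\{1,t/N\}\Bigr\},
 \qquad r(t)=\sqrt{t\,b(t)}.
\]
Since $0\le\beta_N(\Hcal)\le N$, both $b$ and $r$ are rates, and both are
$o(t)$. As $r(T)\le T$ and $b(t)/t$ is nonincreasing,
\[
 r(r(T))=T\sqrt{\frac{b(T)}T}\sqrt{\frac{b(r(T))}{r(T)}}\ge b(T)\ge\beta_T(\Hcal).
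\]
Part 1 of Theorem~\ref{thm:best} now gives anytime regret at most
$5r(T)=o(T)$.
\end{proof}

\end{document}
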